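# THE PRICE OF AN UNKNOWN GENETIC MODEL: A DISTRIBUTION-FREE SCHEFFÉ THEOREM FOR PERMUTATION TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most powerful test for association between a SNP and a trait depends on a genetic model that is rarely known. We study the cost of trying all models, uniformly in the sample size and the genotype frequencies. Let $p_*$ be the smallest exact permutation p-value over all linear scorings of $k$ genotype classes. For arbitrary data, the permutation probability of $\{p_*\le q\}$ is at most $q\,(k+\log(1/q))^{Ck}$, and an exponent linear in $k$ is necessary. If the trait is Winsorized at polylogarithmically many observations, or if its squared range is a sufficiently small, level-dependent fraction of its sum of squares, we determine the worst case up to a factor $1+\varepsilon$. It is Fisher's combination law, with $2(k-1)$ degrees of freedom where Scheffé's Gaussian theory has $k-1$. It follows that a single exactly valid test is, on every data set and up to a polylogarithmic factor, at least as significant as the permutation versions of all trend tests, ANOVA, MAX3 and all generalized distance covariance tests of Edelmann, Castro-Prado and Goeman. The constants are absolute but not explicit.

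**Keywords**: Genome-wide association studies; Genetic models; Permutation tests; Scheffé's method; Fisher's combination; Halfspace depth; Distance covariance.

## 1. INTRODUCTION

A genetic variant can act on a trait additively, dominantly, recessively or in any intermediate way, and each mode of inheritance has its own most powerful test. A genome-wide association study (GWAS) has to choose a test without knowing the mode. It does so at levels such as $5\times10^{-8}$, often with skewed traits and nearly empty genotype classes, where normal approximations are unreliable.

Edelmann, Castro-Prado and Goeman (2025) address this problem with a family of generalized distance covariance statistics $\widehat{\mathcal V}_b^2$, $b\in[0,4]$. Each arises from a locally most powerful test for a particular distribution of genetic models in Gaussian regression. Their simulations show that the ranking of the tests changes at genome-wide levels, and they leave the final choice of $b$ open. Behind that choice lies a more basic question. How much significance must a single valid test lose against an analyst who picks the best model, or the best $b$, after seeing the data?

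For Gaussian traits the answer is Scheffé's (1953): with three genotypes, a p-value $q$ has to be multiplied by a factor of order $\sqrt{\log(1/q)}$. In this work, we treat exact permutation p-values and arbitrary class sizes. We show that the factor is always polylogarithmic in $1/q$ (Theorem 3.3). Under a condition that concerns only the trait values, the worst factor for three genotypes is
$$4\left(1+\log\frac1{4q}\right),\qquad q\le \tfrac14,$$
up to $1+\varepsilon$ (Theorem 3.1 and Proposition 3.2). Under the same condition, and outside an event of small null probability, the search over all models can be replaced by two nested two-sample tests.

Several lines of earlier work are related. Maxima of trend statistics are studied by Davies (1977), Freidlin et al. (2002), Hothorn and Hothorn (2009) and Langaas and Bakke (2013). Berger and Ivanova (2002) minimize exact p-values over scores in ordered contingency tables. These papers calibrate such tests asymptotically or numerically. The closest guarantees that we know are those of Hoeffding (1965) and Kallenberg (1981), by which likelihood ratio tests in a fixed multinomial or exponential family lose at most a power of the sample size. Our bounds involve neither the sample size nor a family of distributions.

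Geometrically, $p_*$ is the halfspace depth (Tukey, 1975) of the vector of class sums. Powers of a logarithm are familiar in this context for independent coordinates (Bentley et al., 1978) and for uniform distributions on polytopes (Bárány and Larman, 1988). Class sums are dependent and can be far from any smooth law, and the work lies in overcoming this.

Section 2 fixes the setting, and Section 3 states the main results. Section 4 derives the optimality property. Strata are treated in Section 5, and other endpoints and imputed data in Section 6. Section 7 discusses limitations. The proofs are in Appendix A.

## 2. BACKGROUND

### 2.1. Genetic models and trend tests

Consider $n$ subjects in $k\ge2$ genotype classes of sizes $n_1,\dots,n_k$, and put $d=k-1$. A biallelic SNP has $k=3$. We condition on the class sizes and on the trait values $y\in\mathbb R^n$. For i.i.d. subjects whose genotype and trait are independent, the vector $X=(X_1,\dots,X_n)$ of class labels is then uniform among all labellings with these class sizes. Throughout, $\mathbb P$ denotes this permutation distribution.

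For a labelling $x$, let $A_a=\{i:x_i=a\}$ and $S_a=y(A_a)$, where $y(A)=\sum_{i\in A}y_i$. A score vector $c\in\mathbb R^k$ defines a trend statistic and its exact one-sided p-value,
$$T_c=\sum_{a=1}^k c_aS_a,\qquad p_c(x)=\mathbb P\big(T_c(X)\ge T_c(x)\big).$$
The scores $\pm(0,h,1)$ describe the model with heterozygous effect $h$. Suppose the trait has density proportional to $e^{c_ay}g(y)$ in class $a$, for some $g$. Then the conditional likelihood of $x$ is proportional to $e^{T_c(x)}$, so $T_c$ gives the most powerful permutation test (Lehmann and Stein, 1949). Our object of study is
$$p_*(x)=\min_{c\in\mathbb R^k}p_c(x).$$

### 2.2. Generalized distance covariance and other convex tests

A *convex test* rejects for large values of $f(S_1,\dots,S_k)$, where all sets $\{f<t\}$ are convex. The function $f$ may depend on $y$ and on the class sizes. We write $p_f$ for its exact permutation p-value.

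With genotypes coded $0,1,2$ and $\tilde S_a=S_a-n_a\bar y$, the statistic $\widehat{\mathcal V}_b^2$ is proportional to
$$b\,(\tilde S_2-\tilde S_0)^2+(4-b)\,\tilde S_1^2,$$
so it defines a convex test. The same holds for its multiallelic version, for all trend tests, for ANOVA, and for the maximum MAX3 of the standardized recessive, additive and dominant statistics.

## 3. THE DISTRIBUTION OF THE SMALLEST P-VALUE OVER ALL GENETIC MODELS

### 3.1. Nested two-sample tests

Let $\Psi_d$ be the distribution function of a product of $d$ independent uniform variables. Thus $\Psi_d(u)=1$ for $u\ge1$, and
$$\Psi_d(u)=u\sum_{j=0}^{d-1}\frac{\log^j(1/u)}{j!}=\Pr\big(\chi^2_{2d}\ge-2\log u\big),\qquad 0<u\le1 .$$

Number the classes so that $n_1\le\dots\le n_k$. Let $\pi_a$ be the smaller of the two one-sided p-values of $S_a$, conditional on $A_1,\dots,A_{a-1}$. This is the two-sample permutation test of class $a$ against the pooled classes $a+1,\dots,k$. Put
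$$\Pi=\pi_1\cdots\pi_d,\qquad p^F=\Psi_d(2^d\,\Pi).$$
By Lemma A.1, $p^F$ is a valid p-value for all data. It is Fisher's (1932) combination of the nested tests. Mudholkar and McDermott (1989) combine nested comparisons in this way for Gaussian data, and Littell and Folks (1971) study the Bahadur optimality of Fisher's rule.

### 3.2. The exact worst case for regular traits

We call $y$ *$(R,q)$-regular* if at least one of the following holds:

1. the largest and the smallest value of $y$ each occur at least $R$ times;
2. $\sum_i(y_i-\bar y)^2\ge R\,q^{-1}(\max y-\min y)^2$.

Any trait with $n\ge2R$ satisfies the first condition after its $R$ largest and $R$ smallest values are Winsorized. A raw i.i.d. trait with finite variance almost surely satisfies the second for all large $n$. Neither condition restricts the class sizes, so neither makes the class sums approximately normal.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $k\ge2$ and $q,\varepsilon\in(0,1)$, and let $y$ be $(R,q)$-regular with $R\ge(k+\log(1/q)+1/\varepsilon)^C$. Then, for all class sizes,*
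$$\mathbb P\big(p_*\le q,\ \Pi>(1+\varepsilon)q\big)\le\varepsilon q\tag{3.1}$$
*and*
$$\mathbb P(p_*\le q)\le(1+\varepsilon)\,\Psi_d(2^dq).\tag{3.2}$$

By (3.1), whenever some genetic model has a p-value of at most $q$, we have $p^F\le(1+\varepsilon)\Psi_d(2^dq)$, apart from an event of null probability at most $\varepsilon q$. The function in (3.2) cannot be lowered at any level.

**Proposition 3.2.** *For all $k\ge2$, $q\in(0,1)$ and $R\ge1$, there is a sequence of data sets satisfying both regularity conditions along which*
$$\liminf\ \mathbb P(p_*\le q)\ge\Psi_d(2^dq).$$

For fixed $k$ and small $q$, the worst multiplicity factor for regular traits therefore has order $\log^{k-2}(1/q)$. This is the square of the order of Scheffé's factor. For $k=3$ and $q=5\times10^{-8}$, the ratio $\Psi_2(4q)/q$ is about $66$, while Scheffé's factor with known variance is about $14$.

### 3.3. Arbitrary traits

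**Theorem 3.3.** *There is an absolute constant $C$ such that, for all $k\ge2$, all class sizes, all $y\in\mathbb R^n$ and all $q\in(0,1]$,*
$$\mathbb P(p_*\le q)\le q\,\big(k+\log(1/q)\big)^{Ck}.$$

**Corollary 3.4.** *Let $\Gamma_k(q)$ be the supremum of $\mathbb P(p_*\le q)/q$ over all data sets with $k$ classes, and let $L=\log(1/q)\ge2k$. Then*
$$(L/k)^{k-2}\le\Gamma_k(q)\le(k+L)^{Ck}.$$
*In particular, $\log\Gamma_k(q)$ has exact order $k\log L$ for $k\ge3$ and $L\ge k^2$.*

The proofs reveal the classes one at a time. For a regular trait, we show that the conditional tails of each suitably centered class sum hardly depend on the earlier classes. For a large class this follows from a normal approximation. For a rare class it follows from a counting argument, in which ties at the extremes replace the subjects taken by earlier classes. For an arbitrary trait, we split off polylogarithmically many extreme observations and treat them combinatorially.

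## 4. A UNIVERSAL OPTIMALITY PROPERTY AND ITS INTERPRETATION

Calibrating $p_*$ by permutation gives the p-value
$$p^\circ(x)=\mathbb P\big(p_*(X)\le p_*(x)\big),$$
which is valid for all data and has no tuning parameter.

**Corollary 4.1.** *For every data set, every labelling and every convex test $f$, we have $p_*\le p_f$ and*
$$p^\circ\le p_f\,\big(k+\log(1/p_f)\big)^{Ck}.$$
*Under the assumptions of Theorem 3.1, $p_f\le q$ implies $p^\circ\le(1+\varepsilon)\Psi_d(2^dq)$.*

These inequalities are deterministic. They hold under every alternative, local or not, and also when $f$ is chosen after seeing the data. On the scale $L=\log(1/p_f)$, knowing the best model or the best $b$ is worth at most $Ck\log(k+L)$.

Conversely, a test that rejects whenever some trend test rejects at level $q$ has size at least $\mathbb P(p_*\le q)$. By Proposition 3.2, no test can have the last property of Corollary 4.1 with a level below $\Psi_d(2^dq)$.

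**Remark 4.2.** No choice of $b$ gives such a guarantee. Let $n=3N\ge6$. Let two subjects have trait value $1$, let $N$ have value $-6$, and let the others have value $0$. Suppose two of the three classes are singletons, and that these are the subjects with value $1$. Then $p_*\le2/(n(n-1))$. Moving both singletons to the value $-6$ multiplies the vector of centered class sums by a number below $-1$. Hence the permutation p-values of all $\widehat{\mathcal V}_b^2$, of ANOVA and of the two-sided MAX3 test are at least $N(N-1)/(n(n-1))$, which tends to $1/9$.

## 5. ADJUSTING FOR DISCRETE NUISANCE COVARIATES

Covariates such as sex or study center can be handled by permuting within strata. Define $p_*$ with respect to this restricted distribution.

**Corollary 5.1.** *With $s$ strata, arbitrary data and $q\in(0,1]$,*
$$\mathbb P(p_*\le q)\le q\,\big(k+\log(1/q)\big)^{Cks}$$
*for an absolute constant $C$.*

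For a fixed number of strata, the price thus remains polylogarithmic.

## 6. PRACTICAL ASPECTS

### 6.1. Other endpoints and multiallelic SNPs

Since $y$ is arbitrary in Theorem 3.3, it may consist of case indicators, ranks or log-rank scores. What is needed is that the genotypes be exchangeable given these values under the null hypothesis. A binary trait with at least $R$ cases and $R$ controls is also covered by Theorem 3.1. A SNP with $m$ alleles corresponds to $k=\binom{m+1}2$.

### 6.2. Imputed data

Discreteness of the genotype is essential. Suppose that subjects carry genotype probability vectors $g_1,\dots,g_n$, which are distinct points on a circle in the two-dimensional simplex. Let $T_c=\sum_iy_i\langle c,g_i\rangle$ and $y=(1,0,\dots,0)$. Each $g_i$ is the unique maximizer of some linear function, so $p_*=1/n$ for every permutation. At $q=1/n$ the multiplicity factor is therefore $1/q$. Thus Theorem 3.3 is not a consequence of the low dimension of the family of scores alone.

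## 7. DISCUSSION

We have shown that ignorance of the genetic model costs at most a polylogarithmic factor in the permutation p-value, whatever the trait, the sample size and the genotype frequencies. For regular traits, the worst case is Fisher's combination law.

The exponents in our proofs are large and have not been optimized. The theorems therefore do not certify a numerical correction for a study of realistic size. The validity of $p^\circ$ and $p^F$ does not depend on these constants. We have also not addressed the fast computation of these p-values, or continuous covariates.

For arbitrary traits, the best exponent of $\log(1/q)$ lies between $k-2$ and $Ck$. We do not know whether it equals $k-2$.

## APPENDIX A. PROOFS

### A.1. Conventions and two published inequalities

Classes may be empty. The integer $\ell$ satisfies $\ell\ge\max(k,\ell_0)$, where $\ell_0$ is a sufficiently large absolute constant, and $\eta=e^{-\ell^2}$. All constants in $O(\cdot)$ are absolute. An event is *negligible* if its probability is $O(\eta)$. When subjects are ranked by trait value, ties are broken in a fixed way.

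For real random variables, write $U\preceq U'$ if
$$\mathbb P(U\ge t)\le(1+O(\ell^{-3}))\,\mathbb P(U'\ge t)+O(\eta)\quad\text{for all }t.$$
Write $U\simeq U'$ if $U\preceq U'\preceq U$ and $-U\preceq-U'\preceq-U$. These relations are preserved by mixing and by adding an independent variable to both sides. They can be chained a bounded number of times.

Let $W$ be the sum of a simple random sample comprising a fraction $\theta$ of a finite population $(z_i)$. Bernstein's inequality holds without replacement by Hoeffding (1963, Theorem 4). Hence, if $|z_i|\le\Delta$, then outside a negligible event
$$|W-\mathbb EW|=O\Big(\ell\sqrt{\theta\textstyle\sum z_i^2}+\ell^2\Delta\Big).\tag{A.1}$$

Put $\sigma^2=\theta(1-\theta)\sum(z_i-\bar z)^2$, and suppose that $\sigma>0$ and that the population has range at most $\Delta$. Theorem 1.1 of Hu, Robinson and Wang (2007) gives an absolute constant $C_0$ such that
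$$\left|\log\frac{\mathbb P(W-\mathbb EW\ge t\sigma)}{1-\Phi(t)}\right|\le C_0(1+t)^3\frac\Delta\sigma,\qquad0\le t\le\frac{\sigma}{C_0\Delta}.$$
We use the following consequence:
$$s\ge\ell^6\Delta,\quad \mathbb EW=O(\ell^{-4}s),\quad\sigma^2=(1+O(\ell^{-5}))s^2\quad\Longrightarrow\quad W\simeq\mathcal N(0,s^2).\tag{A.2}$$
Indeed, applying the theorem to $\pm W$ gives relative error $O(\ell^{-3})$ for $|t|\le3\ell$. In this range, changing $t$ by $O(\ell^{-4})$ changes $1-\Phi(t)$ by a factor $1+O(\ell^{-3})$. For $|t|>2\ell$, use monotonicity and $1-\Phi(2\ell)\le\eta$.

### A.2. Three elementary lemmas

**Lemma A.1.** *Let $v\in(0,1]$, and let $P_1,\dots,P_j\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$. Suppose $\mathbb P(P_i\le u\mid\mathcal F_{i-1})\le\kappa_iu$ for all $u\ge v$, with constants $\kappa_i\ge1$. Then, with $\kappa=\prod\kappa_i$,*
$$\mathbb P(P_1\cdots P_j\le v)\le\Psi_j(\kappa v)\le\kappa v\,(1+\log(1/v))^{j-1}.$$

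*Proof.* Replacing each $P_i$ by $\max(P_i,v)$ does not change the event. After this replacement, $\kappa_iP_i$ is stochastically at least as large as a uniform variable, conditionally on $\mathcal F_{i-1}$. Substitute independent uniform variables for the $\kappa_iP_i$, from the last to the first. This gives the first inequality, and the second follows from the formula for $\Psi_j$. ∎

The nested p-values $\pi_a$ satisfy the hypothesis with $\kappa_a=2$.

The next lemma will be applied to the extreme observations. Its many-to-one map is modelled on Dyer's (2003) argument for knapsack solutions.

**Lemma A.2.** *For all data and all $u>0$, $\mathbb P(p_*\le u)\le(kn^6)^du$.*

*Proof.* Assume $n\ge2$. There are $k!\le k^d$ orderings of the scores, so it suffices to obtain the bound $n^{6d}u$ for the minimum over $c_1\le\dots\le c_k$. For $a\le d$, let $I_a$ consist of the $n_{a+1}+\dots+n_k$ highest-ranked subjects, and put
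$$D_a(x)=y(I_a)-\sum_{i:\,x_i>a}y_i\ge0 .$$
Then $T_c$ equals a constant minus $\sum_a(c_{a+1}-c_a)D_a$.

Match the subjects $i\in I_a$ having $x_i\le a$ with the subjects $j\notin I_a$ having $x_j>a$. This writes $D_a$ as a sum of at most $n$ nonnegative differences $y_i-y_j$. If $D_a>0$ and $g$ is the largest of them, then $D_a\in[g,ng]$. Exchanging the labels of that pair reduces $D_a$ to at most $(1-1/n)D_a$, and it increases none of $D_1,\dots,D_d$.

There are at most $\binom n2$ values of $g$. Each interval $[g,ng]$ is covered by $\lceil n\log n\rceil\le n^2$ intervals with endpoint ratio $1-1/n$. The values of $D_a$, including zero, can thus be partitioned into at most $n^4$ sets, within each of which $(1-1/n)D\le D'$ for any two values $D,D'$. Doing this for all $a$ partitions the labellings into at most $n^{4d}$ cells.

Let $z$ be in the cell of $x$, and perform the above exchange on $z$ for $a=1,\dots,d$ in turn. The result $z'$ satisfies $D_a(z')\le D_a(x)$ for all $a$. Each $z'$ has at most $n^{2d}$ preimages. Hence $p_c(x)\ge n^{-2d}\,\mathbb P(\text{cell of }x)$ for all increasing $c$. The cells of probability at most $n^{2d}u$ have total probability at most $n^{6d}u$. ∎

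**Lemma A.3.** *Let $Z^+,Z^-$ be disjoint sets of $r$ subjects each, with $y_i-y_j\ge\Delta\ge0$ for all $i\in Z^+$ and $j\in Z^-$. If two classes $a,e$ satisfy $r\min(n_a,n_e)/n\ge\ell^{30}/2$, then for every $c$,*
$$T_c+\ell^{10}\Delta\,|c_a-c_e|\preceq T_c .$$

*Proof.* Assume $c_a>c_e$ and put $J=\ell^{10}$. Let $\mathbf m$ be the table of class counts in $Z^+$ and $Z^-$. By (A.1), outside a negligible event the four counts $m_a^\pm,m_e^\pm$ are within a factor $1+O(\ell^{-14})$ of their means. For such a table, let $\mathbf m'$ be obtained by adding $J$ to $m_a^+,m_e^-$ and subtracting $J$ from $m_a^-,m_e^+$. Then
$$\frac{\mathbb P(\mathbf m')}{\mathbb P(\mathbf m)}=\prod_{i=0}^{J-1}\frac{(m_a^--i)(m_e^+-i)}{(m_a^++i+1)(m_e^-+i+1)}=1+O(\ell^{-4}).$$

Take a uniform labelling with table $\mathbf m$. Change $J$ random labels $e$ in $Z^+$ to $a$, and $J$ random labels $a$ in $Z^-$ to $e$. The result is uniform with table $\mathbf m'$, and $T_c$ has grown by at least $J\Delta(c_a-c_e)$. Therefore
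$$\mathbb P\big(T_c+J\Delta(c_a-c_e)\ge t\mid\mathbf m\big)\le\mathbb P(T_c\ge t\mid\mathbf m').$$
Multiply by $\mathbb P(\mathbf m)$ and sum, using that $\mathbf m\mapsto\mathbf m'$ is injective. ∎

### A.3. Stability of a class sum

In the next two lemmas, $B$ is a uniform random set of subjects of a given size, and $A$ is a uniform subset of $B^c$ of size $m$. A statistic $H(B,A)$ is *stable* if there is a random variable $\xi$ such that $(H\mid B)\simeq\xi$ for all $B$ outside a negligible set.

**Lemma A.4.** *Let $y$ have range at most $\Delta$, and let $m\le|B^c|/2$. Put*
$$H=y(A)-\mathbb E[y(A)\mid B],\qquad v=\frac mn\sum_i(y_i-\bar y)^2.$$
*If $v\ge2\ell^{12}\Delta^2$, then $H$ is stable. Otherwise $|H|\le\ell^8\Delta$ outside a negligible event.*

*Proof.* Assume $v>0$ and $\bar y=0$. Put $\theta=m/|B^c|\le1/2$ and $V=|B^c|n^{-1}\sum y_i^2$, so that $\theta V=v$ and $V\le|B^c|\Delta^2$. Apply (A.1) to the sample $B^c$. Outside a negligible set,
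$$\sum_{i\in B^c}y_i^2=V+O(\ell\Delta\sqrt V+\ell^2\Delta^2),\qquad \frac{y(B^c)^2}{|B^c|}=O(\ell^4\Delta^2).$$
For such $B$, the sample $A$ from $B^c$ has
$$\sigma^2=(1-\theta)v+O(\ell\Delta\sqrt v+\ell^4\Delta^2).$$
In the first case, (A.2) applies to $H$ with $s^2=(1-\theta)v$, which does not depend on $B$. In the second case $\sigma=O(\ell^6\Delta)$, and (A.1) for the centered population on $B^c$ gives $|H|=O(\ell^7\Delta)$. ∎

The following lemma is the key step. It applies even when $y(A)$ is far from normal.

**Lemma A.5.** *Suppose that the largest and the smallest value of $y$ each occur at least $\ell^{70}$ times. If $m\le\ell^{-40}n$ and $|B|\le\ell m$, then $y(A)$ is stable.*

*Proof.* Write $W_j(G)$ for the sum of $y$ over a uniform subset of $G$ of size $j$.

*Step 1: ties absorb small changes of the population.* Suppose that $|G|=|G'|$ and that both $j$ and $g=|G\setminus G'|$ are at most $\ell^{32}$. Suppose also that $G\cap G'$ contains at least $\ell^{70}/2$ subjects with value $\max y$ and at least as many with value $\min y$. We claim that
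$$W_j(G)\simeq W_j(G').\tag{A.3}$$

Let $K$ be the set of subjects in $G\cap G'$ with value $\max y$. Raise all values in $G\setminus G'$ to $\max y$, which can only increase $W_j(G)$. Fix $F\subset(G\cap G')\setminus K$ with $i=j-|F|\ge0$. There are $\binom{|K|+g}i$ samples from $G$ that meet $(G\cap G')\setminus K$ exactly in $F$, and all have the same raised sum. The $\binom{|K|}i$ samples from $G'$ that consist of $F$ and $i$ elements of $K$ also have this sum. The ratio of the two counts is at most
$$\Big(1+\frac g{|K|-j}\Big)^j=1+O(\ell^{-6}).$$
Summing over $F$ gives $W_j(G)\preceq W_j(G')$. The other three relations follow by symmetry.

If $m\le8\ell^{30}$, then (A.3) applies with $j=m$ to any two values of $B^c$, and the lemma follows. From now on, let $m>8\ell^{30}$.

*Step 2: separating the tails from the middle.* Put $\delta=m/n$ and $r=\lceil\ell^{30}/\delta\rceil$, so that $\ell^{70}\le r\le n/7$. Let $Z^+$ and $Z^-$ be the $r$ highest-ranked and the $r$ lowest-ranked subjects. Let $Z$ be their union and $M=Z^c$. After adding a constant to $y$, we may assume $y(M)=0$. Put
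$$\Delta=\min_{Z^+}y-\max_{Z^-}y,\qquad V=\sum_{i\in M}y_i^2 .$$
Then $|y_i|\le\Delta$ on $M$.

By (A.1), $|B\cap Z|\le4\ell^{31}$ outside a negligible set. Form $Z_B$ by adding to $Z\setminus B$ the first $|B\cap Z|$ subjects of $M\setminus B$. Put $M_B=B^c\setminus Z_B$ and $Q=M\setminus M_B$. The sizes
$$|Z_B|=2r,\qquad|Q|=|B|,\qquad|M_B|=n-2r-|B|\ge n/2$$
do not depend on $B$. The set $Q$ consists of $B\cap M$ and at most $4\ell^{31}$ further subjects. Apply (A.1) to the sample $B$ from the populations $y1_M$ and $y^21_M$. Outside a negligible set,
$$|y(Q)|=O\big(\ell\sqrt{\ell\delta V}+\ell^{31}\Delta\big),\qquad\sum_{i\in Q}y_i^2=O\big(\ell\delta V+\ell^{31}\Delta^2\big).\tag{A.4}$$

Fix such a $B$. The law of $j=|A\cap Z_B|$ does not depend on $B$, and $\ell^{30}\le j\le3\ell^{30}$ outside a negligible event. Given such a $j$, the sum $y(A)$ is distributed as $W_j(Z_B)+W'$, where $W'=W_{m-j}(M_B)$ is independent of the first term. By (A.3),
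$$(y(A)\mid B,j)\simeq W_j(Z)+W'.\tag{A.5}$$

*Step 3: the middle is either normal or can be dropped.* The sampling fraction $\theta=(m-j)/|M_B|$ lies in $[\delta/2,2\delta]$. Put $s^2=\theta(1-\theta)V$, which does not depend on $B$. For $W'$ we have
$$\mathbb EW'=-\theta\,y(Q),\qquad \sigma^2=s^2-\theta(1-\theta)\Big(\sum_{i\in Q}y_i^2+\frac{y(Q)^2}{|M_B|}\Big).$$
Since $|Q|\le|M_B|$, the Cauchy–Schwarz inequality bounds the second term in the bracket by the first. Using (A.4), $\delta V\le4s^2$ and $\delta\le\ell^{-40}$, we obtain
$$\mathbb EW'=O\big(\ell^{-9}(s+\Delta)\big),\qquad\sigma^2=s^2+O\big(\ell^{-9}(s^2+\Delta^2)\big).$$

If $s>\ell^6\Delta$, then (A.2) allows us to replace $W'$ in (A.5) by an independent $\mathcal N(0,s^2)$ variable.

If $s\le\ell^6\Delta$, then (A.1) gives $|W'|\le\ell^8\Delta$ outside a negligible event. Apply Lemma A.3 to the population $Z$, with the sampled and the unsampled subjects as the two classes. It gives $\pm W_j(Z)+\ell^{10}\Delta\preceq\pm W_j(Z)$. Consequently
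$$W_j(Z)\preceq W_j(Z)-\ell^{10}\Delta\preceq W_j(Z)+W'\preceq W_j(Z)+\ell^{10}\Delta\preceq W_j(Z),$$
and likewise for the negatives. So $W'$ can be dropped from (A.5).

In both cases the resulting law depends on $j$ but not on $B$. Mixing over $j$ completes the proof. ∎

Now reveal the classes in a fixed order, numbered $1,2,\dots$, and define $\pi_a$ with respect to this order. At step $a$, stability refers to $B=A_1\cup\dots\cup A_{a-1}$ and $A=A_a$.

**Lemma A.6.** *Let $I$ be a set of steps. For $a\in I$, let $H_a$ be a stable statistic equal to $S_a$ minus a function of $B$. Then the following holds for all $x$ outside an event of probability $O(\ell\eta)$. For all real weights $w_a$ and every event $\mathcal E$ determined before the first step in $I$,*
$$\mathbb P\big(\mathcal E,\ w_aH_a(X)\ge w_aH_a(x)\text{ for all }a\in I\big)\ge(1-O(\ell^{-2}))\,\mathbb P(\mathcal E)\prod_{a\in I}\pi_a(x)-O(\ell\eta).$$
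*This remains true if $\eta$ is replaced by a larger number in both the hypothesis and the conclusion.*

*Proof.* Exclude those $x$ whose set $B$ is exceptional at some step in $I$. For any other $x$, the event $w_aH_a\ge w_aH_a(x)$ has probability at least $\pi_a(x)$, given the earlier classes of $x$. By stability, it has probability at least $(1-O(\ell^{-3}))\pi_a(x)-O(\eta)$, given any non-exceptional earlier classes. Integrate out the steps from the last to the first. Each of the at most $\ell$ steps costs a factor $1-O(\ell^{-3})$ and an additive term $O(\eta)$. ∎

### A.4. Regular traits

*Proof of Theorem 3.1.* Let $\ell\ge\max(\ell_0,k,\log(1/q))$, and let $y$ be $(\ell^{90},q)$-regular with range $\Delta$. We may assume $\Delta>0$. Call class $a$ *rare* if $n_a\le\ell^{-40}n$ when the first regularity condition holds, and if $n_a\le\ell^{-75}qn$ otherwise. For $a\le d$, put
$$H_a=\begin{cases}S_a,&a\text{ rare},\\ S_a-\mathbb E[S_a\mid A_1,\dots,A_{a-1}],&\text{otherwise.}\end{cases}$$
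Since the class sizes increase, $|B|\le\ell n_a$ and $n_a\le|B^c|/2$ at step $a$. We claim that every $H_a$ is stable when $\eta$ is replaced by $\ell^{-5}q\ge\eta$.

Under the first condition, Lemma A.5 covers the rare classes. Lemma A.4 covers the others, because $\sum(y_i-\bar y)^2\ge\ell^{90}\Delta^2/2$.

Under the second condition, a class that is not rare has $v\ge\ell^{15}\Delta^2$, so Lemma A.4 applies again. The condition also forces $n\ge\ell^{90}$. Winsorize the $\ell^{70}$ largest and the $\ell^{70}$ smallest values. For a rare class, the Winsorized sum is stable by Lemma A.5. Given any $B$, it differs from $S_a$ with probability at most $2\ell^{70}n_a/|B^c|\le4\ell^{-5}q$. This proves the claim.

The conditional mean of $S_a$ is an affine function of $S_1,\dots,S_{a-1}$, and $S_1+\dots+S_k$ is fixed. Hence every $T_c$ equals a constant plus $\sum_{a\le d}w_aH_a$ for suitable weights. By Lemma A.6, outside an event of probability $O(\ell^{-4}q)$,
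$$p_*\ge(1-O(\ell^{-2}))\,\Pi-O(\ell^{-4}q).$$
Outside this event, $p_*\le q$ therefore implies $\Pi\le(1+O(\ell^{-2}))q$. The ratio $\Psi_d(u)/u$ is nonincreasing and $q\le\Psi_d(2^dq)$, so Lemma A.1 yields
$$\mathbb P(p_*\le q)\le(1+O(\ell^{-2}))\,\Psi_d(2^dq).\tag{A.6}$$

Finally, take $\ell=\max(\ell_0,\lceil k+\log(1/q)+1/\varepsilon\rceil)$. Then the terms $O(\ell^{-2})$ and $O(\ell^{-4})$ are at most $\varepsilon$, and $\ell^{90}\le R$ for a suitable absolute $C$. This gives (3.1) and (3.2). ∎

*Proof of Proposition 3.2.* Let $y$ take each of the values $\pm(1-k^{-j})$, $j=1,\dots,N$, exactly $R'=\lceil R\rceil$ times. Thus $n=2NR'$, and both regularity conditions hold for large $N$. Let the classes $1,\dots,d$ be singletons.

Suppose that under $x$ the subject in class $a$ has value $\tau_a(1-k^{-j_a})$, with $\tau_a=\pm1$. Choose $c_a=\tau_ak^{j_a}$ for $a\le d$, and $c_k=0$. If the singletons of $X$ have values $z_1,\dots,z_d$, then $T_c(X)\ge T_c(x)$ is equivalent to
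$$\sum_{a\le d}k^{j_a}(1-\tau_az_a)\le d.$$
All terms are positive, and a term with $\tau_az_a<1-k^{-j_a}$ is at least $k>d$. So the event requires $\tau_az_a\ge1-k^{-j_a}$ for all $a$. It follows that
$$p_*(x)\le\prod_{a\le d}\frac{(N+1-j_a)R'}{n-d}=(1+o(1))\,2^{-d}\prod_{a\le d}\frac{N+1-j_a}N .$$
For uniform $x$ and $N\to\infty$, the $d$ fractions on the right converge jointly in distribution to independent uniform variables. Since $\Psi_d$ is continuous, the claim follows. ∎

### A.5. Arbitrary traits

We will establish the bound
$$\mathbb P(p_*\le u)\le\ell^{O(k)}u\qquad\text{for all }u\ge e^{-\ell}\tag{A.7}$$
for all data. It holds for data sets with at most $4\ell^{132}$ subjects by Lemma A.2. By (A.6) and Lemma A.1, it also holds when both extreme values occur at least $\ell^{90}$ times.

Below, a superscript $Z$ or $M$ indicates that a statistic is computed from that set of subjects alone. Given the class counts in $Z$, the labellings of $Z$ and of its complement are independent and uniform.

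**Lemma A.7.** *The bound (A.7) holds if all but $m\le\ell^{-100}n$ subjects belong to class $k$.*

*Proof.* Assume $m\ge1$, so that $n\ge\ell^{100}$. Call the subjects outside class $k$ *carriers*, and put $R=\ell^{90}$. Cut the $\ell^2R$ highest-ranked subjects into $\ell^2$ consecutive blocks of size $R$, and do the same at the bottom. By a union bound over one subject per block, every top block contains a carrier with probability at most $(Rm/n)^{\ell^2}\le\eta$. The same holds at the bottom. Thus, outside a negligible event, some top block $K^+$ and some bottom block $K^-$ contain no carrier.

Fix $K^+$ and $K^-$. Let $Z$ consist of the subjects ranked above $K^+$ or below $K^-$, and put $M=Z^c$. Let $\mathcal C$ be an event that specifies the class counts in $Z$. There are $\ell^{O(k)}$ choices of $(K^+,K^-,\mathcal C)$. On $M$, lower the values in $K^+$ to their minimum and raise those in $K^-$ to their maximum. Denote by $\tilde T_c$ and $\tilde p_*$ the statistics of these modified data on $M$, given $\mathcal C$.

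Let $x\in\mathcal C$ have no carrier in $K^+\cup K^-$. Normalize the scores so that $c_k=0$, and put $t=\tilde T_c(x)=T_c^M(x)$. In a labelling of $M$, an *offender* is a subject in $K^+$ with a negative score or a subject in $K^-$ with a positive score. A labelling without offenders satisfies $T_c^M\ge\tilde T_c$.

Consider a labelling with $\tilde T_c\ge t$ that has an offender. Exchanging the label of its first offender with that of any class-$k$ subject in $M$ does not decrease $\tilde T_c$. There are at least $n/2$ such exchanges, and any labelling results from at most $2Rm$ exchanges of this kind. Hence, among the labellings with $\tilde T_c\ge t$, the proportion with an offender is at most $4Rm/n\le1/2$. It follows that
$$p_*(x)\ge\tfrac12\,\mathbb P(\mathcal C)\,p_*^Z(x)\,\tilde p_*(x).$$

Given $\mathcal C$, the variables $p_*^Z$ and $\tilde p_*$ are independent and satisfy (A.7). Lemma A.1 with $v=\min(1,2u/\mathbb P(\mathcal C))$ gives
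$$\mathbb P\Big(\mathcal C,\ p_*^Z\,\tilde p_*\le\frac{2u}{\mathbb P(\mathcal C)}\Big)\le\ell^{O(k)}u .$$
Sum over $(K^+,K^-,\mathcal C)$ and add the probability of the negligible event. ∎

*Proof of Theorem 3.3.* We prove (A.7). Put $r=\ell^{132}$ and assume $n>4r$. Let $Z^+$ and $Z^-$ be the $r$ highest-ranked and the $r$ lowest-ranked subjects. Put $Z=Z^+\cup Z^-$, $M=Z^c$ and $\Delta=\min_{Z^+}y-\max_{Z^-}y$. Call a class *common* if $n_a\ge\ell^{-102}n$, and let $\rho(c)$ be the largest difference between the scores of two common classes. By Lemma A.3,
$$p_c(x)\ge\tfrac12\,\mathbb P\big(T_c(X)\ge T_c(x)-\ell^{10}\Delta\,\rho(c)\big)-O(\eta).\tag{A.8}$$

Condition on an event $\mathcal C$ that specifies the class counts in $Z$. There are at most $(2r+1)^k=\ell^{O(k)}$ such events. Let $p_*'$ be the smallest p-value on $M$ after all common classes have been merged into one. The other classes have at most $\ell^{-101}n\le\ell^{-100}|M|$ members in total, so $p_*'$ satisfies (A.7) by Lemma A.7.

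On $M$, reveal first the classes that are not common. Then reveal the common classes that occur in $M$, in increasing order of their size in $M$. For each of these except the last, let $H_a$ be its sum over $M$ minus the conditional mean of that sum given the earlier classes.

Let $M_a$ be the part of $M$ that is still unlabelled before the common class $a$ is revealed. Let $\bar c_a$ be the average of the scores that remain to be assigned on $M_a$, counted with multiplicity. Then
$$c_a\,y(A_a\cap M)+\bar c_{a+1}\,y(M_{a+1})=\bar c_a\,y(M_a)+(c_a-\bar c_{a+1})H_a .$$
Iterating this identity gives
$$T_c^M=T_{c'}^M+\sum_aw_aH_a,\qquad|w_a|\le\rho(c),$$
where the scores $c'$ are equal on all common classes.

The range of $y$ on $M$ is at most $\Delta$. By Lemma A.4, there is a set $I$, depending only on $\mathcal C$, such that $H_a$ is stable for $a\in I$, while $|H_a|\le\ell^8\Delta$ outside a negligible event for each remaining $a$. If these bounds hold for both $x$ and $X$, the terms with $a\notin I$ contribute at most $2k\ell^8\Delta\rho(c)\le\ell^{10}\Delta\rho(c)$ to $T_c(x)-T_c(X)$. The event in (A.8) then occurs as soon as $X\in\mathcal C$ and
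$$T_c^Z(X)\ge T_c^Z(x),\qquad T_{c'}^M(X)\ge T_{c'}^M(x),\qquad w_aH_a(X)\ge w_aH_a(x)\ \ (a\in I).$$

Given $\mathcal C$, the first of these conditions is independent of the others. The second is determined before any common class is revealed. Lemma A.6 therefore shows that, for $x\in\mathcal C$ outside an event of conditional probability $O(\ell\eta)$,
$$p_*(x)\ge\tfrac14\,\mathbb P(\mathcal C)\,p_*^Z(x)\,p_*'(x)\prod_{a\in I}\pi_a(x)-O(\ell\eta),$$
where the $\pi_a$ are computed on $M$. The last term is at most $e^{-\ell}\le u$. For such $x$, the inequality $p_*(x)\le u$ thus implies
$$p_*^Z(x)\,p_*'(x)\prod_{a\in I}\pi_a(x)\le\frac{8u}{\mathbb P(\mathcal C)}.$$

The product has at most $k+1$ factors. Given $\mathcal C$, they satisfy the hypothesis of Lemma A.1, the first two with $\kappa_i=\ell^{O(k)}$ and the others with $\kappa_i=2$. Hence $\mathbb P(\mathcal C,\ p_*\le u)\le\ell^{O(k)}u$, and summing over $\mathcal C$ proves (A.7).

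Now take $u=q$ and $\ell=\max(\ell_0,\lceil k+\log(1/q)\rceil)$. Since $k\ge2$, we have $\ell\le(k+\log(1/q))^{O(1)}$, and the theorem follows. ∎

### A.6. The corollaries

*Proof of Corollary 3.4.* The upper bound is Theorem 3.3. By Proposition 3.2 and $L\ge2k$,
$$\Gamma_k(q)\ge\frac{\Psi_d(2^dq)}q\ge\frac{2^d(L-d)^{d-1}}{(d-1)!}\ge\Big(\frac Lk\Big)^{k-2}.$$
For $L\ge k^2$, the right-hand side is at least $L^{(k-2)/2}$, and $k+L\le L^2$. ∎

*Proof of Corollary 4.1.* Let $s$ be the observed vector of class sums. Let $K$ be the convex hull of the finitely many attainable vectors $z$ with $f(z)<f(s)$. If $K$ is empty, then $p_f=1\ge p_*$. Otherwise $K$ is a compact convex subset of $\{f<f(s)\}$ and does not contain $s$. So there is a $c$ with $\langle c,z\rangle<\langle c,s\rangle$ on $K$, which gives $p_c\le p_f$. In both cases $p_*\le p_f$, and hence $p^\circ(x)\le\mathbb P(p_*(X)\le p_f(x))$. Now apply Theorems 3.3 and 3.1. ∎

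*Proof of Corollary 5.1.* The statistic $T_c$ is a sum of independent contributions from the strata. Hence $p_*$ is at least the product of the $s$ independent stratum-wise minimal p-values. By Theorem 3.3, Lemma A.1 applies to them with $v=q$ and $\kappa_i=(k+\log(1/q))^{Ck}$. The claim follows after enlarging $C$. ∎
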